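# Identifying and estimating effects of sustained interventions under time-invariant confounding without parallel trends

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel trends assumptions identify effects of sustained interventions despite a time-invariant unmeasured confounder. The usual justification requires that the confounder shift outcomes additively, that it not affect time-varying covariates, and that treatment not respond to outcome levels. We show that none of this is needed when follow-up is long, units can return to the treatment plan, and carryover fades. Suppose the confounder takes $K$ values and the observed probability of following the plan is at least $\delta$. Then the errors of a g-formula restarted $\ell$ periods before each outcome sum to at most $18\delta^{-\ell}\log K$ over the whole of follow-up, however long it is. No functional form, stationarity, proxy or completeness condition is imposed. If carryover beyond $\ell$ periods is at most $r_\ell$, the identified set for the average outcome over $\tau$ periods of a sustained regime has worst-case width $\min\{1,\inf_\ell(r_\ell+\delta^{-\ell}\log K/\tau)\}$, up to universal constants. When the system is Markov given the confounder, we remove the exponential factor and give an estimator with the minimax rate $n^{-1/2}+\log K/\tau$, without requiring that latent types be distinguishable. The results cover dynamic regimes that respond to past outcomes, and the upper bounds extend to continuous confounders.

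## 1 Introduction

The g-formula (Robins, 1986) identifies the mean outcome under a sustained treatment plan when all confounders are measured. Renson et al. (2022) and Shahn et al. (2022) showed that parallel trends can replace this requirement, so that some time-invariant confounders may go unmeasured.

The confounders allowed are special. In the sufficient conditions of Renson et al. (2022, Appendix B), the confounder adds the same amount to the outcome at every time and has no effect on time-varying covariates. The more recent causal diagram of Dukes et al. (2026) likewise excludes unmeasured common causes of treatment and covariates, and excludes effects of the baseline outcome level on either. Treatment that responds to outcome levels generally violates parallel trends (Ghanem et al., 2022; Renson et al., 2025). Comparing all regimes under parallel trends essentially rules out effect modification by the confounder (Shahn et al., 2022).

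This paper asks what can be learned about sustained interventions if the confounder is time-invariant and of limited complexity, but acts in an arbitrary way. We answer the question, up to universal constants, for designs in which units can return to the plan after leaving it. Renson et al. (2022) allow such returns, but their formula uses no data after a unit's first deviation.

The central finding is that such a confounder can cause only a bounded total amount of bias. To create bias at a given time it must predict treatment beyond the observed past, and in doing so it reveals information about itself. It has a finite amount of information to reveal. This argument does not require that the confounder ever be recovered.

Earlier approaches to latent heterogeneity with feedback use more structure. Bonhomme et al. (2025) treat short panels with a parametric outcome model. Chernozhukov et al. (2013) obtain bounds that narrow with follow-up under time homogeneity. Hatt and Feuerriegel (2021) infer a substitute confounder from a model for the treatment sequence, and Kausik et al. (2023) cluster trajectories from well-separated Markov decision processes.

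The closest works are Blackwell and Yamauchi (2021) and Zhang (2026). The former estimate effects of the last few treatments using a parametric propensity score with a scalar fixed effect. The latter allows nonparametric dynamics, but assumes that similar outcome histories imply similar confounder values. Our identification result needs neither assumption. It concerns average error over time, whereas those papers estimate effects at specified times, and Zhang (2026) allows irreversible treatment.

Several tools are borrowed. Bounding cumulative prediction error by information is standard (Yang and Barron, 1999; Sharan et al., 2018), and Jiang et al. (2023) use confounder entropy to bound effects of a point treatment. Hu and Wager (2023) balance window length against carryover when treatment is unconfounded. Our estimators build on augmented weighting (Bang and Robins, 2005; Kallus and Uehara, 2020), grouped fixed effects (Bonhomme and Manresa, 2015), and the likelihood argument of Barron and Cover (1991).

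Section 2 gives notation and an example. Section 3 states the identification bound and its converse. Section 4 develops estimators. Section 5 considers the parallel trends g-formula, comparisons of regimes, and permanent discontinuation. Section 6 discusses limitations, and the appendices contain the proofs.

## 2 Preliminaries

### 2.1 Data

For $n$ independent and identically distributed units we observe covariates $W_t$, a treatment $A_t$ and an outcome $Y_t$, in that order, at times $t=0,\dots,\tau$. Treatment takes finitely many values, $Y_t\in[0,1]$, and all variables take values in standard Borel spaces. Every unit is on the plan of interest at time 0, as in the staggered discontinuation design of Renson et al. (2022).

Group the variables observed between treatment decisions as $Z_0=(W_0,A_0,Y_0,W_1)$ and $Z_t=(Y_t,W_{t+1})$, with $W_{\tau+1}$ empty. The history is $H_t=(Z_0,A_1,Z_1,\dots,A_t,Z_t)$. A regime $g$ assigns treatment $g_t=g_t(H_{t-1})$, which may depend on all past outcomes.

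Let $\mu_t$ be the mean of $Y_t$ if $g$ is followed throughout, and let
$$\bar\mu=\frac1\tau\sum_{t=1}^\tau\mu_t .$$
For $\ell\ge1$, let $\mu_t^{(\ell)}$ be the mean of $Y_t$ if treatment takes its natural course through time $s=\max(t-\ell,0)$ and follows $g$ afterwards. We write KL for Kullback–Leibler divergence and use natural logarithms.

### 2.2 Motivating example

Consider the per-protocol effect of a daily medication. Patients skip doses and later resume, partly in response to symptoms. An unmeasured frailty affects adherence, symptoms, biomarkers and the benefit of the drug. Its influence may change as the disease progresses.

A small example shows the difficulty. Let $\tau$ be even and let $U\in\{0,1\}$ be a fair coin. Given $U$, treatments after baseline are independent Bernoulli$(1/4+U/2)$. Let $Y_t=U\,I(t>\tau/2)$, and let the plan be "always treat". Then $\mu_t=1/2$ for $t>\tau/2$.

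At those times, the usual g-formula and the parallel trends g-formula both return $3^k/(1+3^k)$, where $k=\tau/2+1$. Both rely on units who never deviated, and almost all such units have $U=1$. The bias therefore persists for half of follow-up. The formula introduced below is biased at no more than $\ell$ time points.

## 3 Identification

**Assumption 1** (Latent ignorability). *There are a variable $U$ and kernels $\pi_t(a\mid u,h)$ and $q_t(dz\mid u,h,a)$ with the following property. The data arise by drawing $(U,Z_0)$ and then, for $t=1,\dots,\tau$,*
$$A_t\sim\pi_t(\cdot\mid U,H_{t-1}),\qquad Z_t\sim q_t(\cdot\mid U,H_{t-1},A_t).$$
*An intervention replaces the affected draws of $A_t$ by $g_t$ and leaves the other kernels unchanged.*

In words, adjustment for $U$ and the observed history would control confounding. The kernels may depend in any way on $U$, on time and on the entire past.

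By itself, Assumption 1 does not make $U$ time-invariant in a meaningful sense, because $U$ could list a separate confounder for every period. The substantive restriction is on the conditional mutual information
$$J=\mathcal I(U;H_\tau\mid Z_0).$$
A new confounder in each period can make $J$ grow linearly in $\tau$. For the confounders usually called time-invariant, $J$ is bounded or grows logarithmically.

**Lemma 1** (Information in a time-invariant confounder). *Suppose Assumption 1 holds.*

*(a) If $U$ takes at most $K$ values, then $J\le\log K$.*

*(b) Suppose $U\in[0,1]^d$ and, at every time and history, the KL divergence between the laws of $(A_t,Z_t)$ at $u$ and $u'$ is at most $M\|u-u'\|^2$. Then $J\le d\log\lceil\sqrt\tau\rceil+Md$.*

**Assumption 2** (Positivity). *For some $\delta\in(0,1/2]$, $\Pr(A_t=g_t\mid H_{t-1})\ge\delta$ almost surely for $t=1,\dots,\tau$.*

This assumption involves only the observed distribution. We do not require positivity given $U$. Unlike the positivity assumption of Renson et al. (2022), it also applies to units who have previously deviated.

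**Assumption 3** (Fading carryover). *For a given sequence $1=r_0\ge r_1\ge r_2\ge\dots\ge0$, we have $|\mu_t-\mu_t^{(\ell)}|\le r_\ell$ for all $t$ and $\ell\ge1$.*

In words, once the plan has been followed for $\ell$ periods, earlier deviations change the population mean by at most $r_\ell$. Individual effects may last indefinitely.

We now define the *restarted g-formula*. Fix $t$ and $\ell$, and let $s=\max(t-\ell,0)$. Set $Q_{t+1}=Y_t$ and
$$Q_k=\mathbb E(Q_{k+1}\mid H_{k-1},A_k=g_k)\quad(k=t,\dots,s+1),\qquad \phi_t^{(\ell)}=\mathbb E(Q_{s+1}).\tag{1}$$
This formula intervenes on the last $\ell$ treatments only, but adjusts for the entire history.

**Theorem 1** (Total bias is bounded). *Under Assumptions 1 and 2, for every $\tau$ and $\ell$,*
$$\sum_{t=1}^\tau\big|\phi_t^{(\ell)}-\mu_t^{(\ell)}\big|\le 18\,\delta^{-\ell}J .\tag{2}$$
*If Assumption 3 also holds, then*
$$\frac1\tau\sum_{t=1}^\tau\big|\phi_t^{(\ell)}-\mu_t\big|\le r_\ell+\frac{18\,\delta^{-\ell}J}{\tau}.\tag{3}$$

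For a confounder with $K$ values, the number of times at which the error in (2) exceeds $\epsilon$ is at most $18\delta^{-\ell}\log K/\epsilon$, whatever the length of follow-up.

The proof is in Appendix A. The case $\ell=1$ conveys the idea. Let $\pi^U$ be the probability of following $g$ at time $t$, and let $m^U$ be the mean of $Y_t$ on doing so, both given $(U,H_{t-1})$. Then
$$\phi_t^{(1)}-\mu_t^{(1)}=\mathbb E\left\{\frac{\operatorname{Cov}(\pi^U,m^U\mid H_{t-1})}{\mathbb E(\pi^U\mid H_{t-1})}\right\}.$$
The covariance is large only if $U$ improves the prediction of what happens at time $t$. These improvements, measured in log loss, sum over time to exactly $J$. The bias is a product of two prediction errors, which gives the order $J/\tau$ rather than its square root.

No other identification strategy does better in the worst case. Let $\mathcal W(\tau,K,\delta,r)$ be the supremum of $|\bar\mu-\bar\mu'|$ over regimes and over pairs of models that have the same observed distribution, satisfy Assumptions 1–3, and have a confounder with at most $K$ values. This is the largest possible width of the identified set.

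**Theorem 2** (Width of the identified set). *Let*
$$R=\min\Big\{1,\ \inf_{\ell\ge1}\Big(r_\ell+\frac{\log K}{\tau\,\delta^{\ell}}\Big)\Big\}.$$
*There is a universal constant $c>0$ such that, for all $\tau\ge1$, $K\ge2$, $\delta\in(0,1/2]$ and all sequences $r$ as in Assumption 3,*
$$cR\le\mathcal W(\tau,K,\delta,r)\le36R .$$
*The lower bound holds even for the plan "always treat", with binary treatment and outcome, no time-varying covariates, and positivity given $U$.*

The proof is in Appendix B. For fixed $\delta$ and $r$, the width tends to zero **if and only if** $r_\ell\to0$ and $\log K=o(\tau)$. When $\log K\le\tau$, two cases are:

- If carryover ends after a fixed number of periods, the width has order $\log K/\tau$.
- If $r_\ell=\rho^\ell$ with $0<\rho<1$, the width has order $(\log K/\tau)^{\log\rho/\log(\rho\delta)}$.

## 4 Estimators

### 4.1 General form

Formula (1) conditions on a long history, so its components must be modeled. Let $\tilde P$ be any working law for the observed data given $Z_0$, with kernels $\tilde\pi_k(a\mid h)$ and $\tilde q_k(dz\mid h,a)$. Require $\tilde\pi_k(g_k\mid H_{k-1})\ge\delta$. For given $t$ and $\ell$, compute $\tilde Q_k$ by the recursion in (1) under $\tilde P$. Define
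$$w_s=1,\qquad w_k=w_{k-1}\frac{I(A_k=g_k)}{\tilde\pi_k(g_k\mid H_{k-1})},\qquad
\Gamma_t=\tilde Q_{s+1}+\sum_{k=s+1}^t w_k(\tilde Q_{k+1}-\tilde Q_k).$$
Let $P$ be the true law of the observed data given $Z_0$, and let $D=\mathbb E\,\mathrm{KL}(P\,\|\,\tilde P)$.

**Lemma 2** (Bias under a working law). *Under Assumption 1,*
$$\sum_{t=1}^\tau\big|\mathbb E(\Gamma_t)-\mu_t^{(\ell)}\big|\le18\,\delta^{-\ell}(J+D).$$

Thus unmeasured confounding and misspecification enter the bound in the same way, as excess log loss.

Fit $\tilde P$ on a separate sample, and let $\hat\mu$ be the average of $\tau^{-1}\sum_t\Gamma_t$ over $n$ units. Since $|\Gamma_t|\le2\delta^{-\ell}$, Assumptions 1 and 3 give, conditionally on the fit,
$$\mathbb E|\hat\mu-\bar\mu|\le r_\ell+\delta^{-\ell}\Big\{\frac{18(J+D)}{\tau}+\frac2{\sqrt n}\Big\}.$$
Any sequence model may be used. It need not contain a latent variable.

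### 4.2 An estimator for Markov systems

The factor $\delta^{-\ell}$ is unavoidable in general. It can be removed when carryover passes through measured variables.

Fix $\kappa\in(0,1/4]$ and a probability measure $m$ on the state space of $Z_t$, $t\ge1$. Call $\theta=(\pi_t,q_t)_{t\le\tau}$ a *mechanism* if:

- every treatment probability $\pi_t(a\mid h)$ is at least $\kappa$;
- $Z_t$ has a conditional $m$-density $q_t(\cdot\mid Z_{t-1},A_t)$, with values in $[\kappa,1/\kappa]$, that depends on no other part of the history.

**Assumption 4** (Markov given the confounder). *For each $u$, the kernels in Assumption 1 form a mechanism $\theta(u)$. The regime has the form $g_t(Z_{t-1})$.*

The kernels can still change arbitrarily with time and with $U$, and carryover can last indefinitely.

For a mechanism $\theta$, let $P_t(z,z')=q_t\{z'\mid z,g_t(z)\}$ be the transition density under $g$, and write $P_tf(z)=\int P_t(z,z')f(z')\,m(dz')$. Let $d_t$ be the density of $Z_t$ under $g$, started from the observed $Z_0$. With $y(z)$ the outcome component of $z$, define
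$$V_\tau=y,\qquad V_{t-1}=y+P_tV_t\quad(t\ge2),\qquad v=P_1V_1(Z_0).$$
Then $v$ is the expected sum of outcomes under $g$. Define the weights
$$\omega_t=\frac{I(A_t=g_t)}{\pi_t(A_t\mid H_{t-1})}\cdot\frac{d_{t-1}(Z_{t-1})}{q_{t-1}(Z_{t-1}\mid Z_{t-2},A_{t-1})},$$
omitting the second factor when $t=1$. The score of a unit is
$$T(\theta)=\frac1\tau\Big[v+\sum_{t=1}^\tau\omega_t\{V_t(Z_t)-P_tV_t(Z_{t-1})\}\Big].$$

The estimator is computed as follows.

1. Specify in advance a finite set $\Theta$ of lists $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$, each assigning a mechanism to every unit.
2. Choose $\hat{\boldsymbol\theta}\in\Theta$ to maximize the likelihood of the data given baseline.
3. Compute $\hat T_i=T_i(\hat\theta_i)$ for each unit, and set $\hat\mu=n^{-1}\sum_i\hat T_i$.

No sample splitting is used. Let $T_i^0=T_i\{\theta(U_i)\}$ be the score computed from the unit's true mechanism. Define
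$$\mathcal E=\frac1{n\tau}\Big[n+\log|\Theta|+\mathbb E\min_{\boldsymbol\theta\in\Theta}\sum_{i=1}^n\mathrm{KL}\{\theta(U_i)\,\|\,\theta_i\}\Big],$$
where the $i$th divergence is between the laws of a trajectory started at $Z_{i0}$.

**Theorem 3** (Estimation without recovering the confounder). *Under Assumptions 1 and 4, there is a constant $C$ depending only on $\kappa$ such that*
$$\frac1n\sum_{i=1}^n\mathbb E|\hat T_i-T_i^0|\le C\mathcal E,\qquad \mathbb E|\hat\mu-\bar\mu|\le C(n^{-1/2}+\mathcal E).$$
*Suppose $n\to\infty$ with $\kappa$ fixed, $\sqrt n\,\mathcal E\to0$, and $\operatorname{Var}(T^0_1)$ bounded away from zero. Then $\sqrt n(\hat\mu-\bar\mu)/\hat\sigma$ converges in distribution to $N(0,1)$, where $\hat\sigma^2$ is the sample variance of the $\hat T_i$.*

The proof is in Appendix C. It shows that assigning a unit the wrong mechanism is unlikely to change its score much unless it also lowers its likelihood. No separation between latent types is therefore needed.

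**Corollary 1** (Rates). *Suppose Assumptions 1 and 4 hold, the observed variables are finite-valued, and $m$ is uniform.*

*(a) If $U$ takes at most $K\ge2$ values, the identified set for $\bar\mu$ has width at most $C\min(1,\log K/\tau)$, where $C$ depends only on $\kappa$.*

*For (b) and (c), let $n\ge2$ and suppose also that $\pi_t$ depends on the history only through $(A_{t-1},Z_{t-1})$. Constants may now depend on the numbers of values of the observed variables, and in (c) on the Hölder class.*

*(b) If $U$ takes at most $K\ge2$ values, $\Theta$ can be chosen so that*
$$\mathcal E\le C\Big(\frac{\log K}\tau+\frac{K\log n}n\Big).$$
*When $K\log n\le\sqrt n$, the estimator truncated to $[0,1]$ has mean absolute error at most $C\{n^{-1/2}+\min(1,\log K/\tau)\}$.*

*(c) If $U\in[0,1]^d$ and all treatment and transition probabilities lie in a fixed $\beta$-Hölder ball as functions of $u$, $\Theta$ can be chosen so that*
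$$\mathcal E\le C\Big(\frac{\log n}\tau+n^{-2\beta/(2\beta+d)}\Big).$$

*The width in (a) and the error in (b) have the best possible worst-case order, already for binary treatment and outcome without covariates.*

In (c), the condition $\sqrt n\,\mathcal E\to0$ holds when $\beta>d/2$ and $\tau/(\sqrt n\log n)\to\infty$.

## 5 Extensions

### 5.1 Violations of parallel trends

Theorem 1 also applies to the parallel trends g-formula. Following Shahn et al. (2022), put past outcome changes in the adjustment history and leave out outcome levels. That is, use
$$Z_0'=(W_0,A_0,W_1),\qquad Z'_t=(Y_t-Y_{t-1},W_{t+1}),$$
with corresponding history $H'_t$. Suppose $g$ depends only on this history.

Let $\psi_t^{(\ell)}$ be $\mathbb E(Y_s)$ plus formula (1) applied to $Y_t-Y_s$ with history $H'$. By linearity, this is the parallel trends g-formula of Renson et al. (2022) restarted at time $s$. It equals $\mu_t^{(\ell)}$ whenever covariates and outcome changes are sequentially exchangeable given $H'$, as in the diagram of Dukes et al. (2026).

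**Corollary 2** (Restarted parallel trends g-formula). *Under Assumptions 1 and 2, whether or not parallel trends holds,*
$$\sum_{t=1}^\tau\big|\psi_t^{(\ell)}-\mu_t^{(\ell)}\big|\le36\,\delta^{-\ell}\,\mathcal I(U,Y_0;H'_\tau\mid Z_0').$$
*If $U$ and $Y_0$ take at most $K$ and $K_0$ values, the information term is at most $\log(KK_0)$.*

*Proof.* The variables $(U,Y_0,H'_t)$ and $(U,H_t)$ determine each other. Hence Assumption 1 holds for the reduced data with confounder $(U,Y_0)$. Assumption 2 passes to the reduced history by iterated expectation. Appendix A applies to any $[0,1]$-valued function of the history, and we take $(1+Y_t-Y_s)/2$. ∎

Once outcome changes are adjusted for, feedback from outcome levels is one more time-invariant confounder, namely $Y_0$.

### 5.2 Comparing regimes

Renson et al. (2022) leave open the comparison of several regimes, because parallel trends for all of them restricts effect heterogeneity. Bound (3) involves no such restriction, and $J$ does not depend on the regime.

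Consider any class of regimes satisfying Assumptions 2 and 3 with common $\delta$ and $r$. A regime that maximizes $\tau^{-1}\sum_t\phi_t^{(\ell)}$ then has a value of $\bar\mu$ within $2r_\ell+36\delta^{-\ell}J/\tau$ of the best in the class.

### 5.3 Permanent discontinuation

The possibility of returning to the plan cannot simply be dropped. Let $\tau$ be even. Suppose everyone is treated through time $\tau/2$, after which half the units stop permanently and the rest continue. Let $U$ be binary and $Y_t=UA_t\,I(t>\tau/2)$.

There is no carryover, and $J\le\log2$. Yet the data say nothing about $U$ among those who stop. For the plan "always treat", $\bar\mu=\mathbb E(U)/2$ therefore ranges over an interval of length $1/4$ for every $\tau$. Such designs need a further restriction, such as parallel trends.

## 6 Discussion

Parallel trends is commonly motivated by the time-invariance of unmeasured confounders. The results here separate the role of time-invariance from that of additivity. With long follow-up, returns to the plan and fading carryover, a confounder of limited complexity may act arbitrarily, and Theorem 2 determines how much ambiguity remains. With short follow-up or permanent discontinuation, additivity or a substitute is still needed.

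There are three main limitations. First, the guarantee is for average error over time, and a prespecified $\mu_t$ can be badly biased. Second, the analyst must assume a bound on $J$ and, outside the Markov case, a bound on carryover. These can be treated as sensitivity parameters in (3). Third, our constants are not optimized, and the likelihood maximization in Section 4.2 may be computationally hard. We do not know whether a polynomial-time estimator attains the same rate.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

Let $P_u$ be the law of the trajectory given $Z_0$ generated by the kernels at $u$. For any working law $\tilde P$, splitting the log likelihood ratio at $P$ gives
$$\mathbb E\,\mathrm{KL}(P_U\,\|\,\tilde P)=J+\mathbb E\,\mathrm{KL}(P\,\|\,\tilde P).\tag{A1}$$

**Proof of Lemma 1.** Take $\tilde P$ to be the uniform mixture of $P_{u_1},\dots,P_{u_N}$. Since $\tilde P\ge P_{u_j}/N$ for each $j$, (A1) gives
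$$J\le\log N+\mathbb E\min_j\mathrm{KL}(P_U\,\|\,P_{u_j}).$$
For (a), use the support of $U$. For (b), use the centers of a grid with $\lceil\sqrt\tau\rceil$ cells along each axis. The nearest center is at squared distance at most $d/\tau$, so the last term is at most $Md$ by the chain rule. ∎

**Proof of Lemma 2.** We use only that $Y_t$ is a $[0,1]$-valued function of $H_t$. Assume $J+D<\infty$, and define
$$a_k=\mathbb E\,\mathrm{KL}\{\pi_k(\cdot\mid U,H_{k-1})\,\|\,\tilde\pi_k(\cdot\mid H_{k-1})\},$$
$$z_k=\mathbb E\,\mathrm{KL}\{q_k(\cdot\mid U,H_{k-1},A_k)\,\|\,\tilde q_k(\cdot\mid H_{k-1},A_k)\}.$$
Let $L_A=\sum_ka_k$ and $L_Z=\sum_kz_k$. The chain rule and (A1) give $L_A+L_Z=J+D$.

*Step 1: an expression for the bias.* Fix $t$. Define $Q_k^U$ by the recursion in (1), using the structural kernels $q_k(\cdot\mid U,H_{k-1},g_k)$. Assumption 1 gives
$$\mathbb E(Q^U_{s+1})=\mu_t^{(\ell)},\qquad \mathbb E\{w_k(Q^U_{k+1}-Q_k^U)\}=0 .$$
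Put $e_k=Q_k^U-\tilde Q_k$. This is a function of $(U,H_{k-1})$ with $|e_k|\le1$, and $e_{t+1}=0$. Put
$$\rho_k=\frac{\pi_k(g_k\mid U,H_{k-1})}{\tilde\pi_k(g_k\mid H_{k-1})},$$
so that $\mathbb E(w_k\mid U,H_{k-1})=w_{k-1}\rho_k$. Summation by parts yields
$$\mu_t^{(\ell)}-\mathbb E(\Gamma_t)=\sum_{k=s+1}^t\mathbb E\{(w_{k-1}-w_k)e_k\}=\sum_{k=s+1}^t\mathbb E\{w_{k-1}(1-\rho_k)e_k\}.\tag{A2}$$

*Step 2: the bias is of second order.* Let $b_k=\int\tilde Q_{k+1}\,d(q_k-\tilde q_k)$, with both kernels evaluated at $A_k=g_k$. Define nonnegative numbers by
$$\alpha_k^2=\mathbb E\{w_{k-1}(1-\sqrt{\rho_k})^2\},\qquad \beta_k^2=\mathbb E(w_kb_k^2),$$
$$x_k^2=\mathbb E(w_{k-1}e_k^2),\qquad y_k^2=\mathbb E(w_ke_k^2)=\mathbb E(w_{k-1}\rho_ke_k^2).$$
Since $1-\rho_k=(1-\sqrt{\rho_k})(1+\sqrt{\rho_k})$, the Cauchy–Schwarz inequality bounds the absolute value of the $k$th term in (A2) by $\alpha_k(x_k+y_k)$.

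Writing $e_k=\sqrt{\rho_k}\,e_k+(1-\sqrt{\rho_k})e_k$ and using $|e_k|\le1$ gives
$$x_k\le y_k+\alpha_k.$$
This step is what avoids positivity given $U$. Next, $e_k=b_k+\int e_{k+1}\,dq_k$, so the triangle and Jensen inequalities give
$$y_k\le\beta_k+x_{k+1},\qquad x_{t+1}=0.$$
Let $\alpha(t)=\sum_k\alpha_k$ and $\beta(t)=\sum_k\beta_k$, summing over $s<k\le t$. The last two displays imply $y_k\le\beta(t)+\sum_{j>k}\alpha_j$. Therefore
$$\big|\mu_t^{(\ell)}-\mathbb E(\Gamma_t)\big|\le\sum_k\alpha_k\Big\{\alpha_k+2\beta(t)+2\sum_{j>k}\alpha_j\Big\}=\alpha(t)^2+2\alpha(t)\beta(t).\tag{A3}$$

*Step 3: summing over time.* Both $w_k$ and $w_{k-1}/\tilde\pi_k(g_k\mid H_{k-1})$ are at most $\delta^{-(k-s)}$. The inequality $\sum_a(\sqrt{p_a}-\sqrt{p'_a})^2\le\mathrm{KL}(p\,\|\,p')$ and Pinsker's inequality then give
$$\alpha_k^2\le\delta^{-(k-s)}a_k,\qquad\beta_k^2\le\delta^{-(k-s)}z_k/2 .$$
Set $a_k=z_k=0$ for $k\le0$. Since $s\ge t-\ell$,
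$$\alpha(t)\le\sum_{i=1}^\ell\delta^{-i/2}\sqrt{a_{t-\ell+i}},\qquad \beta(t)\le\sum_{i=1}^\ell\delta^{-i/2}\sqrt{z_{t-\ell+i}/2}.$$
Let $S=\sum_{i=1}^\ell\delta^{-i/2}$. By Minkowski's inequality, $\sum_t\alpha(t)^2\le S^2L_A$ and $\sum_t\beta(t)^2\le S^2L_Z/2$. Summing (A3) over $t$ and applying Cauchy–Schwarz gives
$$\sum_t\big|\mu_t^{(\ell)}-\mathbb E(\Gamma_t)\big|\le S^2\big(L_A+\sqrt{2L_AL_Z}\big)\le\tfrac32S^2(L_A+L_Z).$$
Finally, $S^2\le\delta^{-\ell}(1-2^{-1/2})^{-2}\le12\,\delta^{-\ell}$. ∎

**Proof of Theorem 1.** By Assumption 2 we may take $\tilde P=P$ in Lemma 2. Then $D=0$ and $\mathbb E(\Gamma_t)=\phi_t^{(\ell)}$, which proves (2). Assumption 3 and the triangle inequality give (3). ∎

## Appendix B: Proof of Theorem 2

Two models with the same observed distribution share the same $\phi_t^{(\ell)}$. The upper bound follows from (3), Lemma 1(a) and $\bar\mu\in[0,1]$.

For the lower bound, we construct models in which each bit of $U$ affects the outcome only after a run of $\ell$ treatments. Such runs are rare in the data and continual under the intervention.

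*Step 1: parameters.* Let $b=\lfloor\log_2K\rfloor$, so that $\log K\le2b$, and let $x_j=b\delta^{-j}/\tau$. Let $\ell$ be the least positive integer with $x_\ell\ge r_\ell$. If $\ell\ge2$, then $x_{\ell-1}<r_{\ell-1}\le1$. Using $r_0=1$ when $\ell=1$, we obtain in all cases
$$R\le3\min(r_{\ell-1},x_\ell),\qquad\tau\ge2^{\ell-1}.$$

Let $B=\min(\tau,\lfloor\delta^{-\ell}/2\rfloor)$, which is at least $2^{\ell-1}$. Form $N=\lfloor\tau/B\rfloor$ disjoint blocks of $B$ consecutive times. Call $t$ *eligible* if $t-\ell+1,\dots,t$ lie in a single block. The number of eligible times is
$$N(B-\ell+1)\ge NB/2\ge\tau/4.$$

Put $b'=\min(b,N)$ and $\epsilon=\min(r_{\ell-1},b'/N)$. If $b\ge N$, then $\epsilon=r_{\ell-1}$. If $b<N$, then $B<\tau$, so $B\ge\delta^{-\ell}/4$ and $b'/N\ge x_\ell/4$. In either case $\epsilon\ge R/12$.

*Step 2: the models.* The baseline covariate is a random set of *selected* blocks. With probability $\epsilon N/b'$ it is a uniformly chosen set of $b'$ blocks, and otherwise it is empty. Each block is thus selected with probability $\epsilon$.

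The confounder is $U\in\{0,1\}^{b'}$, which takes at most $K$ values. Bit $U_j$ belongs to the $j$th selected block, and $U=0$ if no block is selected. At eligible times in the $j$th selected block, the structural equation for the outcome is
$$Y_t=U_j\,I(A_{t-\ell+1}=\dots=A_t=1).\tag{B1}$$
At all other times $Y_t=0$.

We specify the joint law of treatments and bits independently across blocks, given the selection. Outside selected blocks, treatments are independent fair coins. Within a selected block, until a run of $\ell$ ones is completed, the probability of treatment after a current within-block run of $k$ ones is
$$p_k=\delta(1+\xi_k/2),\qquad \xi_k=(3/4)^{\ell-1-k},\qquad k=0,\dots,\ell-1.$$
These probabilities increase with $k$ and lie in $[\delta,3/4]$. After a run is completed, the remaining treatments in the block are fair coins.

Given the block's treatments, its bit is Bernoulli$(1/2)$ if a run was completed and Bernoulli$(1/2+\zeta)$ otherwise. The two models use $\zeta=1/8$ and $\zeta=-1/8$. A block with no completed run has all outcomes zero, so the two observed distributions coincide.

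Define $\pi_t$ as the conditional law of $A_t$ given $(U,H_{t-1})$ under this joint law, using a fair coin on null histories. With (B1), these kernels regenerate the joint law and define a model satisfying Assumption 1.

*Step 3: positivity given $U$.* Only times in a selected block before completion of a run need checking. By independence across blocks, only that block's bit matters.

Suppose the current run length is $k$. Let $F$ be the conditional probability, given the observed history, that a run will be completed in the block. Let $F^1$ and $F^0$ be the same probability after additionally observing $A_t=1$ and $A_t=0$, respectively.

Couple the two continuations using common uniform variables. Because $p_k$ is increasing, the continuation with the longer run cannot reset without the other also resetting, after which they agree. They can therefore differ in completion only if the current run is completed without interruption. Since $F$ lies between $F^0$ and $F^1$,
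$$|F^1-F|\le|F^1-F^0|\le\prod_{i=k+1}^{\ell-1}p_i\le\xi_k .$$

The conditional probability that the bit equals one is $1/2+\zeta(1-F)$. Each value of the bit thus has conditional probability at least $3/8$, and observing $A_t=1$ changes that probability by at most $\xi_k/8$. Bayes' rule gives
$$\pi_t(1\mid U,H_{t-1})\ge\delta(1+\xi_k/2)(1-\xi_k/3)\ge\delta .$$
Positivity holds given $U$, and so Assumption 2 holds.

*Step 4: carryover.* For $j\ge\ell$, (B1) gives $\mu_t^{(j)}=\mu_t$. For $j<\ell$, both means lie in $[0,\epsilon]$, and $\epsilon\le r_{\ell-1}\le r_j$. Assumption 3 holds.

*Step 5: separation.* Each excursion from run length zero would complete a run with probability
$$p=\prod_{k=0}^{\ell-1}p_k\le\min(3/4,\ e^2\delta^\ell).$$
Excursions are independent, and at most $B$ begin in a block. The probability $p_*$ that a selected block has no completed run therefore satisfies
$$p_*\ge(1-p)^B\ge e^{-2pB}\ge e^{-e^2}.$$
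At eligible times $\mu_t=\epsilon(1/2+\zeta p_*)$, and at other times $\mu_t=0$. The two values of $\bar\mu$ differ by at least $\epsilon p_*/16\ge e^{-e^2}R/192$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 1

In the next lemma and the proof of Theorem 3, constants depend only on $\kappa$.

**Lemma 3** (Likelihood controls the score). *There are $c,\gamma>0$ with the following property. Fix $Z_0$ and two mechanisms $\theta^0$ and $\theta$. Generate a trajectory from $\theta^0$, and let $\Lambda$ be the log likelihood ratio of $\theta$ to $\theta^0$. Then*
$$\mathbb E\exp\big\{c\tau|T(\theta)-T(\theta^0)|+\gamma\Lambda\big\}\le2 .$$

**Proof.** A superscript 0 marks quantities computed under $\theta^0$, and $\Delta$ denotes the value under $\theta$ minus the value under $\theta^0$. Let $m_0$ be the point mass at $Z_0$, and let $m_t=m$ for $t\ge1$. Set $d_0=d_0^0=1$, as a density with respect to $m_0$. Norms of functions of $Z_t$ are taken with respect to $m_t$.

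*Step 1: deterministic perturbation bounds.* Define
$$\epsilon_t^2=\iint(\Delta P_t)^2\,dm_{t-1}\,dm,\qquad f_t=(P_t^0-P_t)V_t,\qquad\bar f_t=\int f_t\,d^0_{t-1}\,dm_{t-1}.$$
Every transition density is at least $\kappa$. Each transition therefore contracts, by the factor $1-\kappa$, both the oscillation of a function and the $L^1$ norm of a signed density of total mass zero. It follows that
$$\operatorname{osc}V_t\le1/\kappa,\qquad|f_t|\le1/\kappa,\qquad\|f_t\|_2\le\epsilon_t/\kappa .$$
Also $d_t\in[\kappa,1/\kappa]$, so $0\le\omega_t\le\kappa^{-3}$.

We have $\Delta d_t=(\Delta d_{t-1})P_t+d^0_{t-1}\Delta P_t$. The last term has $L^2$ norm at most $\epsilon_t/\kappa$. The first has $L^1$ norm at most $(1-\kappa)\|\Delta d_{t-1}\|_1$ and supremum norm at most $\|\Delta d_{t-1}\|_1/\kappa$. Hence
$$\|\Delta d_t\|_2\le C\sum_{j\le t}(1-\kappa)^{t-j}\epsilon_j .$$

Similarly, $\Delta V_{t-1}=P_t^0\Delta V_t-f_t$ and $\Delta V_\tau=0$. Iterating, and using $\|P^0_{j-1}f_j\|_\infty\le\epsilon_j/\kappa^2$ with contraction of oscillations, gives
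$$\inf_{a\in\mathbb R}\|\Delta V_t-a\|_2\le C\sum_{j>t}(1-\kappa)^{j-t}\epsilon_j .$$
Put $\eta_t^2=\|\Delta d_{t-1}\|_2^2+\inf_a\|\Delta V_t-a\|_2^2$. Young's convolution inequality yields
$$\sum_t\eta_t^2\le C\sum_t\epsilon_t^2.\tag{C1}$$

*Step 2: the likelihood.* Let $\mathcal G_t=\sigma(H_{t-1},A_t)$, with $\mathcal G_0$ trivial. Let $\lambda_t^A$ and $\lambda_t^Z$ be the log likelihood ratios of the draws of $A_t$ and $Z_t$, and set $\lambda_0^Z=0$. Each is bounded in absolute value by $2\log(1/\kappa)$.

Write $\Lambda=\sum_t\Lambda_t$, where
$$\Lambda_t=\tfrac12\lambda^Z_{t-1}+\lambda_t^A+\tfrac12\lambda_t^Z,$$
except that $\lambda_\tau^Z$ has coefficient one in $\Lambda_\tau$. Define
$$\sigma_t^2=\mathbb E\{(\lambda^Z_{t-1})^2+(\lambda_t^A)^2+(\lambda_t^Z)^2\mid\mathcal G_{t-1}\}.$$
Each ratio $e^\lambda$ has mean one given its own past, and $e^\lambda-1-\lambda$ is at least a constant times $\lambda^2$ on the bounded range. Thus, for some $c_1>0$,
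$$\mathbb E(\Lambda_t\mid\mathcal G_{t-1})\le-c_1\sigma_t^2,\qquad\mathbb E(\Lambda_t^2\mid\mathcal G_{t-1})\le3\sigma_t^2.\tag{C2}$$

Given $\mathcal G_{t-1}$, the subdensity of $(Z_{t-1},Z_t)$ on the event $\{A_t=g_t\}$ is at least $\kappa^3$. On that event, $|\Delta P_t(Z_{t-1},Z_t)|\le|\lambda_t^Z|/\kappa$. Therefore, almost surely,
$$\sigma_t^2\ge\kappa^5\epsilon_t^2.\tag{C3}$$

*Step 3: the score.* Let $R_t=V_t(Z_t)-P_tV_t(Z_{t-1})$. These terms telescope: $\sum_tR_t=\sum_tY_t-v$. Taking expectations under $\theta^0$ with $g$ enforced gives $v^0-v=\sum_t\bar f_t$. Consequently,
$$\tau\{T(\theta)-T(\theta^0)\}=\sum_tD_t,\qquad D_t=\omega_tR_t-\omega_t^0R_t^0-\bar f_t,$$
and $|D_t|\le C$. By the definition of the weights,
$$\mathbb E(\omega_tR_t\mid\mathcal G_t)=\omega_tf_t(Z_{t-1}),\qquad\mathbb E(\omega^0_tR^0_t\mid\mathcal G_t)=0,\qquad\mathbb E\{\omega_t^0f_t(Z_{t-1})\mid\mathcal G_{t-1}\}=\bar f_t.$$
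Hence
$$\mathbb E(D_t\mid\mathcal G_{t-1})=\mathbb E\{\Delta\omega_t\,f_t(Z_{t-1})\mid\mathcal G_{t-1}\}.$$
We also have $D_t=\Delta\omega_t\,R_t+\omega_t^0\Delta R_t-\bar f_t$, where
$$|\Delta\omega_t|\le C\big\{|\lambda_t^A|+|\lambda^Z_{t-1}|+|\Delta d_{t-1}(Z_{t-1})|\big\},$$
$$\Delta R_t=\Delta V_t(Z_t)-P_t^0\Delta V_t(Z_{t-1})+f_t(Z_{t-1}).$$
The last expression is unchanged by subtracting a constant from $\Delta V_t$. All conditional state densities are at most $1/\kappa$. Using these facts, the bounds on $f_t$, and (C3), we obtain
$$|\mathbb E(D_t\mid\mathcal G_{t-1})|+\mathbb E(D_t^2\mid\mathcal G_{t-1})\le C_1(\sigma_t^2+\eta_t^2).\tag{C4}$$

*Step 4: the exponential bound.* Fix a sign and let $X_t=\pm cD_t+\gamma\Lambda_t$. Choose $\gamma\le c_1/24$ small enough that $\gamma|\Lambda_t|\le1/4$. Then choose $c\le1/4$ small enough that $c|D_t|\le1/4$ and $2cC_1\le\gamma c_1/4$. By (C2)–(C4),
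$$\mathbb E(X_t+2X_t^2\mid\mathcal G_{t-1})\le-\frac{\gamma c_1}{2}\sigma_t^2+2cC_1(\sigma_t^2+\eta_t^2)\le s_t,$$
where
$$s_t=-\frac{\gamma c_1\kappa^5}{4}\epsilon_t^2+2cC_1\eta_t^2$$
is deterministic. By (C1), decreasing $c$ if necessary gives $\sum_ts_t\le0$.

Since $|2X_t|\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E(e^{2X_t}\mid\mathcal G_{t-1})\le e^{2s_t}$. The variable $X_t$ is a function of $H_t$, so it is known when we condition on $\mathcal G_{t+1}$ to bound $X_{t+2}$. Iterated expectation therefore applies separately to odd and even times. By Cauchy–Schwarz,
$$\mathbb E\,e^{\sum_tX_t}\le\Big(\mathbb E\,e^{2\sum_{t\text{ odd}}X_t}\Big)^{1/2}\Big(\mathbb E\,e^{2\sum_{t\text{ even}}X_t}\Big)^{1/2}\le e^{\sum_ts_t}\le1.$$
Adding the bounds for the two signs proves the lemma. ∎

**Proof of Theorem 3.** Condition on all $(U_i,Z_{i0})$. Let $\Lambda(\boldsymbol\theta)$ be the sample log likelihood ratio of $\boldsymbol\theta$ to the true list of mechanisms. Multiply the bound of Lemma 3 over the independent units and sum over $\Theta$. This gives
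$$\mathbb E\exp\Big\{c\tau\sum_i|\hat T_i-T_i^0|+\gamma\Lambda(\hat{\boldsymbol\theta})\Big\}\le2^n|\Theta|.$$
Let $\boldsymbol\theta^*$ attain the minimum in the definition of $\mathcal E$. It is fixed under our conditioning. We have $\Lambda(\hat{\boldsymbol\theta})\ge\Lambda(\boldsymbol\theta^*)$, and $-\mathbb E\Lambda(\boldsymbol\theta^*)$ equals that minimum. Jensen's inequality, followed by removal of the conditioning, proves the first bound.

The correction terms in $T_i^0$ have conditional mean zero. Hence $\mathbb E(T_i^0)=\mathbb E(v^0)/\tau=\bar\mu$. The $T_i^0$ are independent and identically distributed, and every score is bounded by $1+\kappa^{-4}$ in absolute value. This proves the second bound.

If $\sqrt n\,\mathcal E\to0$, then $\hat\mu=n^{-1}\sum_iT_i^0+o_p(n^{-1/2})$, and the central limit theorem for bounded triangular arrays applies. Boundedness and the first bound also give $\hat\sigma^2-\operatorname{Var}(T_1^0)\to0$ in probability. ∎

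**Proof of Corollary 1.** At each time, a mechanism is a finite table of probabilities bounded away from zero. If two mechanisms have all entries within $h$, their trajectory divergence is at most $C\tau h^2$. This follows from the chain rule and the bound of KL by $\chi^2$ divergence.

*Upper bound in (b).* Cover the valid tables at each time, in supremum norm and at radius $n^{-1/2}$, by valid tables. The cover has log cardinality at most $C\log n$. Let $\Theta$ consist of all ways to choose $K$ mechanisms from these covers and assign one to each unit. Then
$$\log|\Theta|\le n\log K+CK\tau\log n,$$
and the minimum divergence is at most $C\tau$. Apply Theorem 3.

*Upper bound in (a).* Use the same construction with treatment tables indexed by the whole history. For fixed $\tau$ and $K$, these have finitely many entries. Thus $\limsup_{n\to\infty}\mathcal E\le(1+\log K)/\tau$. The estimator has the same distribution under any two observationally equivalent models. By Theorem 3 and the triangle inequality, their values of $\bar\mu$ differ by at most $2C(1+\log K)/\tau$. They also differ by at most one.

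*Part (c).* A bounded $\beta$-Hölder ball on $[0,1]^d$ has supremum-norm covering numbers with logarithm at most $Ch^{-d/\beta}$ at radius $h$ (Kolmogorov and Tikhomirov, 1959). At each time, cover the valid table-valued functions of $u$ by members of that class. Let $\Theta$ consist of all choices of one such function per time and one point per unit from a grid of mesh $h^{1/\min(\beta,1)}$. Then
$$\mathcal E\le C\Big\{\frac{1+\log(1/h)}\tau+\frac{h^{-d/\beta}}n+h^2\Big\}.$$
Take $h=n^{-\beta/(2\beta+d)}$.

*Lower bounds.* Take the plan "always treat", and let $b=\min(\tau,\lfloor\log_2K\rfloor)$. In the first model, $U_1,\dots,U_b$ are independent random signs. For $t\le b$, $A_t$ and $Y_t$ are independent Bernoulli$(1/2+U_t/4)$ given $U$ and the past, so $\mu_t=1/2$.

In the second model there is no confounder. For $t\le b$, $A_t$ is a fair coin and $\Pr(Y_t=1\mid A_t)=3/8+A_t/4$, independently over time, so $\mu_t=5/8$. In both models all later variables are independent fair coins. Both satisfy Assumption 4 and have the same observed distribution. Their values of $\bar\mu$ differ by $b/(8\tau)$, which gives the lower bound of order $\min(1,\log K/\tau)$ for both width and error.

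Finally, let $U\in\{0,1\}$, let treatments be fair coins, and let the $Y_t$ be independent Bernoulli$(1/4+U/2)$ given $U$. Compare $\Pr(U=1)=1/2$ with $\Pr(U=1)=1/2+1/(4\sqrt n)$. Even if $U$ is observed, the divergence of the second sample law from the first is at most $1/4$. The values of $\bar\mu$ differ by $1/(8\sqrt n)$. Le Cam's two-point inequality gives the lower bound of order $n^{-1/2}$. ∎
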